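# The Optimal Run-Time of Multi-Layer Federated Learning on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of hierarchical federated learning (FL) bound the error of particular algorithms. They do not say how fast a given network can learn, or whether its depth is of any use. We determine the minimax run-time, up to logarithmic factors, for every network with arbitrary topology, link times and device speeds. The result covers convex and non-convex losses with Lipschitz gradient and Hessian, and all randomized algorithms that use stochastic gradients. The upper bound comes from a single-loop method that uses all time scales of the network at once and loses no factor per layer. The lower bound comes from one multi-scale function that is hard for all networks. As a consequence, we obtain a depth hierarchy: for every $N$ there are $N$-layer networks in which deleting any one intermediate layer makes the optimal run-time polynomially worse. Without the Hessian assumption, one level of aggregation is optimal.

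**Index Terms:** Federated learning, hierarchical systems, time complexity, lower bounds.

## I. Introduction

In hierarchical FL, devices reach nearby servers quickly and distant servers slowly. Azimi-Abarghouyi and Fischione [1] analyze nested local SGD on a tree of any depth, and tune its iteration counts to meet a deadline. Their work raises two questions. What is the shortest deadline that *any* algorithm can meet? Do more layers shorten it?

The bound in [1] does not answer either question. Its step-size condition keeps the leading term above $2L\Delta/T$ after $T$ global rounds, where $L$ is the smoothness constant and $\Delta$ is the initial gap. Minibatch SGD attains this term without using any intermediate layer. This paper answers both questions.

### A. Why Depth Matters

A small cluster returns a noisy gradient quickly, and a large cluster returns an accurate one slowly. We show that the problem splits into $S$ phases, each of which needs a batch of some size $n_*$. When the Hessian is Lipschitz, each phase also needs

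> $k$ sequential batches of size $n_*/k^8$, for every $k$ up to a limit $\kappa$.

Up to logarithmic factors, these demands are both necessary and sufficient. Different values of $k$ are best served by different layers, so every layer can matter.

### B. Related Works

Upper bounds for hierarchical SGD appear in [1]–[3]. Tyurin and Richtárik [4] found the optimal run-time on arbitrary networks, up to a logarithm, when only the gradient is Lipschitz. There a single batch size is optimal, and their result for a common objective is the case $\kappa=1$ of ours. Bandwidth constraints are studied in [5].

With a Lipschitz Hessian, the closest work is that of Woodworth et al. [6], on one layer of identical machines and convex losses. They prove a lower bound for zero-respecting algorithms, in which our exponent 8 is implicit. One-layer algorithms that exploit higher-order smoothness appear in [7], [8]. On a single machine, the non-convex rate is $\epsilon^{-7/4}$ with exact gradients [9]–[11] and $\epsilon^{-7/2}$ with noisy ones [12], [13].

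We use several known ideas:

- saturating links [6], probabilistic zero-chains [14], and gates and random rotations [15];
- stretching a non-convex chain by convex paths [10];
- extracting negative curvature from a failed convex solver [9];
- damped Monteiro–Svaiter acceleration [16], of which [17] gives a stochastic version;
- fractional difference equations and their maximal regularity [18], [19].

### C. Contributions

*Optimal Run-Time:* One formula, (3) below, gives the minimax run-time of every network for both problem classes.

*General Algorithm:* Nesting a two-scale method such as sliding [20] loses a factor at every level, which becomes polynomial at logarithmic depth. We instead use a difference equation of order slightly below two, which tolerates delayed and inexact products at all scales simultaneously.

*Lower Bound:* In an irregular network, different devices are slow at different scales. We arrange links of all difficulties in a ruler sequence, so that every device repeatedly meets its own bottleneck.

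*Insights:* We give a closed form for balanced trees and prove that each additional layer can yield a polynomial speedup.

## II. System Model

### A. Multi-Layer Setup

The network is a connected undirected graph of servers and $M$ devices, such as an unbalanced tree of any depth. Each link has a nonnegative transmission time, and $\ell(i,j)$ is the shortest-path time between devices $i$ and $j$. Device $i$ computes one stochastic gradient at a time, in time $h_i>0$. Other computation is free.

Algorithms may be randomized and asynchronous. Whether device $j$ starts a query at time $s$, and at which point, may depend on shared randomness and on the queries answered at each device $i$ by time $s-\ell(i,j)$. The output may depend on all answers obtained by the deadline.

For real $n>0$, the *gathering time* of device $i$ is

$$G_i(n)=\min\Big\{t:\sum_{j:\,\ell(i,j)\le t}\lfloor t/h_j\rfloor\ge n\Big\}.$$

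Device $i$ can collect at least $n$ gradients at a point of its choice in time $3G_i(n)$. The function $G_i$ is nondecreasing and satisfies

$$G_i(an)\le\lceil a\rceil G_i(n).\tag{1}$$

### B. Learning Problem

**Assumption 1 (Smoothness):** The loss $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $Q$-Lipschitz Hessian, where $Q\in(0,\infty]$. The value $Q=\infty$ imposes no Hessian condition.

**Assumption 2 (Gradient Noise):** A query at $w$ uses a fresh independent sample and returns an unbiased estimate of $\nabla F(w)$ with variance at most $\sigma^2$, where $\sigma>0$.

As in Assumption 3 of [1], all devices estimate the same gradient. We consider two problems.

- **(N)** Given $F(0)-\inf F\le\Delta$, find $w$ with $\|\nabla F(w)\|\le\epsilon$.
- **(C)** Given that $F$ is convex with a minimizer $w^*$ of norm at most $B$, find $w$ with $F(w)-F(w^*)\le\epsilon$.

The *minimax run-time* $T^*$ is the infimum of the deadlines for which, in every dimension, some algorithm succeeds with probability at least $2/3$ on every instance.

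**Table I: Problem Parameters**

| | Phases $S$ | Curvature $\mu$ | Gradient accuracy $\nu$ |
|---|---|---|---|
| (N) | $\mu\Delta/\epsilon^2$ | $\min\{L,\sqrt{Q\epsilon}\}$ | $\epsilon$ |
| (C) | $\min\{(LB^2/\epsilon)^{1/2},(QB^3/\epsilon)^{2/7}\}$ | $S^2\epsilon/B^2$ | $\sqrt S\,\epsilon/B$ |

Set $\kappa=\sqrt{L/\mu}$ and $n_*=\sigma^2/\nu^2$. In both rows, $\mu\le L$ and $\mu^2\le Q\nu$, with at least one equality. Replacing $F(w)$ by $(\mu/\nu^2)F(\nu w/\mu)$, we assume in the algorithm and proofs that

$$\begin{gathered}L=\kappa^2,\qquad \sigma^2=n_*,\qquad Q\ge1,\qquad Q=1\text{ if }\kappa>1,\\ \text{(N): }\epsilon=1,\ \Delta=S;\qquad \text{(C): }\epsilon=S,\ B^2=S^3.\end{gathered}\tag{2}$$

The network enters our results only through

$$\boxed{\ \mathcal T=\min_i\ \sup_{1\le k\le\kappa}\ k\,G_i\!\left(n_*/k^8\right).\ }\tag{3}$$

## III. Multi-Rate Hierarchical Federated Learning

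The *leader* is a device attaining the minimum in (3). If $\kappa=1$, it runs minibatch SGD for (N), or accelerated minibatch SGD for (C), with batches of size $O(n_*)$.

Suppose now that $\kappa>1$. Let $J\ge8$ be the least integer with $\Gamma:=4^J/(256J^2)\ge6L$, and put

$$P=2^J,\qquad \delta=10^{-8}J^{-5},\qquad \delta_j=4^{J-j}\delta\quad(0\le j\le J).$$

### A. Nested Aggregation

Let $w$ be the current model and $H=\nabla^2F(w)$. Let $A$ be $H$ plus a known multiple of the identity. A *scale-$j$ product* is an estimate $\widehat{Au}$ with

$$\|\widehat{Au}-Au\|\le\delta_j\|u\|.$$

The leader obtains it from finite differences of gradient batches (Lemma 1). Time is divided into *ticks*, long enough that two scale-$j$ products finish within $2^j$ ticks while all scales $j<J$ run concurrently.

**Sweep.** Given $b\ne0$ and $\lambda\ge1$, a sweep approximates $(A+\lambda I)^{-1}b$ in $P$ ticks. Set $y_t=0$ for $t\le0$. At the end of tick $t=0,\dots,P-1$, the leader computes

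$$y_{t+1}=\frac1\Gamma\sum_{s=0}^t\pi_{t-s}(b-\hat a_s),\qquad\text{where }\sum_{s\ge0}\pi_sz^s=(1-z)^{-(2-1/J)}.\tag{4}$$

The estimate $\hat a_t$ of $Ay_t$ is built as follows. Define

$$p_s(t)=y_s+(t-s)(y_s-y_{s-1}),\qquad s_j(t)=2^j\big(\lfloor (t+1)/2^j\rfloor-1\big).$$

Since $s_0(t)=t$ and $s_J(t)\le0$,

$$y_t=\sum_{j<J}\big[p_{s_j(t)}(t)-p_{s_{j+1}(t)}(t)\big].\tag{5}$$

The index $s=s_j(t)$ determines $s_{j+1}(t)<s$. Hence the $j$-th bracket equals $u+(t-s)u'$ for two vectors $u,u'$ known at the start of tick $s$. The leader requests their scale-$j$ products at that time. They arrive by the end of tick $s+2^j-1\le t$. It then forms $\hat a_t$ by summing $\widehat{Au}+(t-s)\widehat{Au'}$ over $j$. Brackets with $s\le0$ vanish.

Write $\ddot y_t=y_t-2y_{t-1}+y_{t-2}$ and $\|\ddot y\|_t^2=\sum_{s\le t}\|\ddot y_s\|^2$. If

$$\Gamma\|\ddot y\|_t>800J\sqrt t\,\|b\|\tag{6}$$

for some $t\le P$, the sweep raises an *alarm* and returns the list $\ddot y_1,\dots,\ddot y_t$. Otherwise it returns

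$$v=(1-\rho)\sum_{t=1}^P\rho^ty_t,$$

where $\rho\in(0,1)$ solves $\Psi(\rho)=\lambda$ for $\Psi(z)=\Gamma(1-z)^{2-1/J}/z$.

**Solve$(A,\lambda,b)$.** This routine uses a tolerance $r$, fixed below. Start from $v=0$ and repeat:

1. Compute $b'=b-\widehat{Av}-\lambda v$ with a scale-$J$ product.
2. If $\|b'\|\le\lambda(\|v\|+r)/100$, return $v$.
3. Run a sweep on $b'$. On an alarm, return its list. Otherwise add its output to $v$.

### B. Global Update

In both algorithms, $g$ is an estimate of $\nabla F(w)$ with error at most $r/100$.

**Algorithm 1 (Problem N).** Set $r=1/10$ and $w=0$. Repeat:

1. Call Solve$(H+I,1,-g)$. If it returns $v$ with $\|v\|\le r$, output $w+v$. If it returns a longer $v$, set $e=v/\|v\|$ and go to step 3.
2. After an alarm, set $\lambda=1$ and repeat the following pass.
   - Draw a vector from the latest list with probability proportional to its squared norm. Rescale it to a vector $b$ of norm $\lambda$.
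   - Call Solve$(H+2\lambda I,\lambda,b)$. On an alarm, double $\lambda$.
   - If it returns $v\neq0$, set $e=v/\|v\|$. Leave the loop if a scale-$J$ product gives $\langle e,\widehat{He}\rangle\le-3/4$.
3. Replace $w$ by $w\pm re$, with the sign chosen so that $\langle g,\pm e\rangle\le0$.

**Algorithm 2 (Problem C).** Set

$$K=4S,\qquad U=\lceil2K\ln(LK^2)\rceil,\qquad r=\min\Big\{\frac1{100},\frac{B}{(K+1)\sqrt U}\Big\}.$$

Start from $x=z=0$ and $W=1/L$. While $W<K^2$:

1. Set $a=W/K$, $W'=W+a$, $\lambda'=W'/a^2$ and $w=(Wx+az)/W'$.
2. For $\lambda=\lambda',2\lambda',4\lambda',\dots$, call Solve$(H,\lambda,-g)$ until $\|v\|\le r$. Set $\gamma=\lambda'/\lambda$.
3. Draw a fresh unbiased estimate $\hat g$ of $\nabla F(w+v)$ with variance at most $r^2/100$.
4. Set $W^+=W+\gamma a$ and $x^+=[(1-\gamma)Wx+\gamma W'(w+v)]/W^+$. Let $z^+$ be the projection of $z-\gamma a\hat g$ onto the ball of radius $B$. Continue from $(W^+,x^+,z^+)$.

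Output $x$.

## IV. Convergence Analysis

Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *For both problems, on every network, if $S\ge1$ then the method of Section III gives*

$$T^*\le C\,S\,\mathcal T\,\ln^{C}(2+S\kappa).$$

*Proof:* See Appendix A.

**Theorem 2.** *Let $\Lambda=\ln(2+MS\kappa)$. For both problems, on every network, if $S\ge C\Lambda^3$ then*

$$T^*\ge \frac{S\,\mathcal T}{C\Lambda^6}.$$

*Proof:* See Appendix B.

The condition on $S$ holds for all sufficiently small $\epsilon$. Thus $T^*=\tilde\Theta(S\mathcal T)$. For example, for (N) with $Q\epsilon\le L^2$,

$$T^*=\tilde\Theta\left(\frac{\Delta\sqrt Q}{\epsilon^{3/2}}\ \min_i\sup_{1\le k\le\sqrt L/(Q\epsilon)^{1/4}}k\,G_i\Big(\frac{\sigma^2}{\epsilon^2k^8}\Big)\right).$$

*Remark 1:* The logarithmic factors do not depend on the depth, the dimension, the link times or the device speeds.

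*Remark 2:* Theorem 2 allows messages of unlimited size. For the given link times, it therefore applies to the algorithm of [1] with any quantizers and iteration counts.

*Remark 3:* If $Q=\infty$, as in [1], then $\kappa=1$ and $\mathcal T=\min_iG_i(n_*)$. Minibatching over one neighborhood is then optimal, and nested aggregation gains at most logarithmic factors in the worst case.

## V. Learning Optimization

We now use the formula to compare architectures. Consider a balanced $N$-layer tree with $h_i=h$. Each layer-$l$ server has $m_l$ devices below it, with $m_0=1$ and $m_N=M$. Two devices whose lowest common server is in layer $l$ are at distance $\ell_l$.

**Corollary 1.** *Put $X_l=hn_*/m_{l-1}$. Up to absolute constants,*

$$\mathcal T\asymp h\kappa+\frac{hn_*}{M}+\max_{1\le l\le N}\min\big\{X_l,\ \kappa\ell_l,\ \ell_l^{7/8}X_l^{1/8}\big\}.$$

*Proof:* With $\ell_0=0$, we have $G_i(n)=\min_l\max\{\ell_l,h\lceil n/m_l\rceil\}$. The first entry increases with $l$ and the second decreases, so

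$$G_i(n)\asymp h+hn/M+\max_{l\ge1}\min\{\ell_l,hn/m_{l-1}\}.$$

Now use $\sup_{1\le k\le\kappa}\min\{k\ell,X/k^7\}=\min\{X,\kappa\ell,\ell^{7/8}X^{1/8}\}$. ∎

This gives a design rule. Suppose that $\kappa\le n_*/M$. The full $M$-fold speedup is attained if, for every $l$,

$$\ell_l\lesssim \frac{hn_*/M}{\min\{\kappa,(M/m_{l-1})^{1/7}\}}.$$

Here $M/m_{l-1}$ is the number of nodes in the layer below.

To *delete* an intermediate layer, attach its children to the next layer up, keeping the transmission times to all surviving ancestors unchanged.

**Corollary 2 (Depth Hierarchy).** *Consider (N) with $L=Q=\sigma=\Delta=1$ and $\epsilon=\tau^{-4N}$, where $\tau\ge2$ is an integer and $\epsilon$ is below an absolute constant. Take $h=1$, $m_l=\tau^{7l}$ and $\ell_l=\tau^l$. Delete any set of intermediate layers, and let $q$ be the largest difference between consecutive surviving indices in $\{0,\dots,N\}$. Then*

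$$T^*=\tilde\Theta\big(\epsilon^{-\frac74-\frac{7q}{32N}}\big).$$

*Proof:* Here $S=\tau^{6N}$, $\kappa=\tau^N$ and $n_*=\tau^{8N}$. For consecutive surviving layers $l-q'$ and $l$, the three entries in Corollary 1 are $\tau^{8N-7(l-q')}$, $\tau^{N+l}$ and $\tau^{N+7q'/8}$. The last is the smallest. Hence $\mathcal T\asymp\tau^{N+7q/8}$. ∎

The full tree has $q=1$, and deleting any one intermediate layer gives $q=2$. A star needs time $\epsilon^{-63/32}$, and keeping two aggregation layers needs at least $\epsilon^{-119/64}$, up to logarithms.

For $\tau=2$, the full tree has logarithmic depth and attains $\tilde\Theta(\epsilon^{-7/4})$. This is the time needed by one machine with *exact* gradients. Losing a constant factor per layer would destroy this conclusion.

## VI. Conclusions

We determined how fast an arbitrary network can learn a smooth objective from stochastic gradients. With a Lipschitz Hessian, the answer depends on the network at all scales, and every layer can be necessary. The constants and logarithmic powers are large and have not been optimized. The model has fixed link times, a common objective and no reuse of samples. Matching bounds for heterogeneous data, or for link times that depend on quantization, are left open.

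## Appendix A: Proof of Theorem 1

Suppose first that $\kappa=1$. With gradient variance $s^2$ and $n$ iterations, SGD achieves $\mathbb E\|\nabla F\|^2\le2L\Delta/n+s^2$ at a random iterate [21]. In the convex case, accelerated SGD achieves expected error $O(LB^2/n^2+sB/\sqrt n)$ [22]. By (2) and Markov's inequality, $O(S)$ batches of size $O(n_*)$ suffice. By (1), they take time $O(S\mathcal T)$.

Now let $\kappa>1$, so that $Q=1$. The notation $\tilde O$ hides powers of $\ln(2+S\kappa)$. Note that $J=\tilde O(1)$ and $\kappa\le P=O(J\kappa)$.

### 1) Estimates

**Lemma 1.** *For any integer $R\ge1$, each product and each estimate $g$ can be computed with conditional failure probability at most $e^{-R/8}$. If $R$ and $1/r$ are $\tilde O(1)$, then a sweep, a scale-$J$ product, and a gradient estimate each take time $\tilde O(\mathcal T)$.*

*Proof:* We use a standard robust mean [23]. Take $R$ independent copies of an estimator with variance at most $s^2$. Select the copy that is the center of the smallest ball containing more than half of the copies.

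By the Chebyshev and Hoeffding inequalities, more than half of the copies lie within $2s$ of the mean, except with probability $e^{-R/8}$. The selected ball then has radius at most $4s$ and contains one of these copies. So the error is at most $6s$.

For a unit vector $u$, take batches of size $n$ at $w$ and $w+4\theta u$, where $\theta=(n_*/n)^{1/4}$. Their difference quotient estimates $Hu$ with bias at most $2\theta$ and variance at most $\theta^2/8$. Its robust mean has error at most $5\theta$. General $u$ are handled by scaling. A scale-$j$ product thus needs

$$n=(5/\delta)^4n_*/k^8,\qquad k=2^{J-j}.$$

Write $G$ for the leader's gathering time. Each device serves the $J$ scales in round-robin order, so two products finish within $(4RJ+2)G(n)$. By (3),

$$G(n_*/k^8)\le\mathcal T/\min\{k,\kappa\}\le2^j\mathcal T/\kappa.$$

By (1), ticks of length $\tilde O(\mathcal T/\kappa)$ suffice, and $P$ ticks take time $\tilde O(\mathcal T)$. Gradient estimates use batches of size $O(n_*/r^2)$ and also take time $\tilde O(\mathcal T)$. ∎

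We cut off each algorithm at the operation counts derived below. It then makes at most $\mathrm{poly}(2+S\kappa)$ estimates. With $R=O(\ln(2+S\kappa))$, all products and estimates $g$ are accurate with probability at least $0.9$. The analysis is stopped at the first inaccurate one.

### 2) The Sweep

**Lemma 2.** *Let $A$ be symmetric with $\|A\|\le\Gamma/2$, and let $\Pi$ project onto its eigenspaces with nonnegative eigenvalues.*

*(a) An alarm at time $t$ implies $\|\Pi\ddot y\|_t\le\|\ddot y\|_t/100$. In particular, no alarm occurs if $A\succeq0$.*

*(b) If no alarm occurs, then $\|(A+\lambda I)v-b\|\le\|b\|/4$. Moreover, the component of $b$ on the eigenvalues of $A$ that are at most $-1$ has norm at most $\|b\|/4$.*

*Proof:* Put $e_t=\hat a_t-Ay_t$ and $\|e\|_t^2=\sum_{s<t}\|e_s\|^2$.

**Product errors.** We have $p_i(t)-p_{i-1}(t)=(t-i+1)\ddot y_i$. With $s=s_j(t)$ and $s'=s_{j+1}(t)$, the vectors in the $j$-th bracket of (5) are therefore

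$$u=\sum_{s'<i\le s}(s-i+1)\ddot y_i,\qquad u'=\sum_{s'<i\le s}\ddot y_i.$$

Since $t-s'<2^{j+2}$,

$$\|e_t\|\le\sum_{j<J}\delta_j2^{j+2}\sum_{t-2^{j+2}<i\le t}\|\ddot y_i\|.$$

Young's convolution inequality gives

$$\|e\|_t\le16J4^J\delta\,\|\ddot y\|_t\le10^{-4}J^{-2}\,\Gamma\|\ddot y\|_t.\tag{7}$$

**Stability.** Put $\eta=1/J$ and $k(z)=z/(1-z)^{2-\eta}$. We claim that

$$|1+\theta k(z)|\ge\eta/2\qquad(|z|<1,\ 0\le\theta\le1/2).\tag{8}$$

If $|1-z|\ge1$, then $|k(z)|\le1$ and the claim holds. It also holds for $z\in(0,1)$, where $k(z)>0$.

Otherwise, assume by symmetry that $\operatorname{Im}z>0$. Let $\alpha_0,\alpha_1,\alpha_z$ be the angles of the triangle with vertices $0,1,z$. Its longest side is $[0,1]$, so $\alpha_z\ge\max\{\alpha_1,\pi/3\}$. Thus

$$0<\arg k(z)=\alpha_0+(2-\eta)\alpha_1\le\pi-\eta\alpha_z\le\pi-\eta\pi/3.$$

The ray through $k(z)$ is at distance at least $\sin(\eta\pi/3)\ge\eta/2$ from $-1$. This proves (8).

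Project (4) by $\Pi$. In generating functions, the sequence $\Pi\ddot y_s$ is obtained from the sequence $\Pi(b-e_s)$ by multiplying by

$$\Gamma^{-1}z(1-z)^\eta\big(I+k(z)\Pi A/\Gamma\big)^{-1}.$$

By (8), this multiplier is analytic in the unit disc and has norm at most $4J/\Gamma$. Replacing the inputs with $s\ge t$ by zero does not change $\Pi\ddot y_1,\dots,\Pi\ddot y_t$. Parseval's identity then gives

$$\Gamma\|\Pi\ddot y\|_t\le4J\big(\sqrt t\,\|b\|+\|e\|_t\big).$$

Together with (6) and (7), this proves (a).

**Output.** Suppose that no alarm occurs, and let $Y(z)=\sum_{t=1}^Py_tz^t$. Extend $e_t$ to all $t\ge0$ by

$$\sum_{t\ge0}e_tz^t=\frac b{1-z}-(\Psi(z)I+A)Y(z).\tag{9}$$

By (4), this agrees with the earlier definition for $t<P$.

Let $\rho_0=1-8J/P\ge1/2$. The function $\Psi$ decreases from $\infty$ to $0$ on $(0,1)$. Since $P^\eta=2$, we have $\Psi(\rho_0)\le256J^2\Gamma/P^2=1$. Define

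$$\omega_t=\sup_{0<\rho\le\rho_0}(1-\rho)\rho^t\le\min\{1/(t+1),\rho_0^t\}.$$

By (7) and the absence of an alarm, $\|e\|_t^2\le(0.08/J)^2t\|b\|^2$ for all $t\le P$. Summation by parts gives

$$\sum_{t<P}\frac{\|e_t\|^2}{t+1}\le(0.08/J)^2(1+\ln P)\|b\|^2\le\frac{\|b\|^2}{32}.$$

Next, $\|y_t\|\le t^{3/2}\|\ddot y\|_t\le800JP^2\|b\|/\Gamma$ for $t\le P$. The coefficients of $(1-z)^{2-\eta}$ have absolute sum at most 4, so (9) gives $\|e_t\|\le2^{12}JP^2\|b\|$ for every $t$. Also $\sum_{t\ge P}\rho_0^t\le Pe^{-8J}$. As $J\ge8$, the terms with $t\ge P$ contribute at most $\|b\|^2/32$ to the following sum, and

$$\sum_{t\ge0}\omega_t\|e_t\|^2\le\|b\|^2/16.\tag{10}$$

For $\rho\le\rho_0$, equation (9) reads

$$b-(A+\Psi(\rho)I)(1-\rho)Y(\rho)=\sum_t(1-\rho)\rho^te_t.$$

Take $\Psi(\rho)=\lambda$. Jensen's inequality and (10) give the residual bound.

Finally, let $q$ be a unit eigenvector with eigenvalue $a\le-1$, and take $\Psi(\rho)=-a$. The same identity gives $\langle q,b\rangle^2\le\sum_t\omega_t\langle q,e_t\rangle^2$. Sum over an orthonormal set of such eigenvectors and use (10). ∎

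**Lemma 3.** *Let $\|A\|\le\Gamma/2$ and $\lambda\ge1$. Solve uses $O(\ln(2+\|b\|/r))$ sweeps. Unless it raises an alarm, its output satisfies*

$$\|(A+\lambda I)v-b\|\le\lambda(\|v\|+r)/50.\tag{11}$$

*Proof:* The vector $b'$ differs from the true residual by at most $\delta\|v\|$. This gives (11) on termination. Before termination, $\delta\|v\|\le\|b'\|/10$, so the true residual has norm at least $0.9\|b'\|\ge0.009r$. After the sweep, its norm is at most $(0.1+0.25)\|b'\|$. Each sweep therefore halves it. ∎

### 3) Problem (N)

If step 1 outputs $w+v$, then (11) gives

$$\|\nabla F(w+v)\|\le2r+r/25+r/100+r^2/2<1.$$

Otherwise, we claim that the direction used in step 3 satisfies

$$-r|\langle g,e\rangle|+\tfrac12r^2c\le-r^2/4,\qquad c:=\langle e,He\rangle.$$

This is clear if $c\le-1/2$, which covers every direction accepted in step 2. If $e$ comes from step 1 and $c>-1/2$, then (11) gives $-\langle g,e\rangle\ge\|v\|(c+2-1/25)\ge r(c+1)$, and the claim follows.

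Step 3 thus decreases $F$ by at least $r^2/4-r^2/100-r^3/6\ge r^2/5$. There are $O(S)$ iterations, and $\|\nabla F(w)\|\le\sqrt{2LS}$ throughout.

It remains to bound step 2. The latest list always comes from an alarm for $H+\lambda I$. Hence $\lambda<L$ and $\|H+2\lambda I\|\le\Gamma/2$. Let $\Pi$ project onto the eigenvalues of $H$ that are at least $-\lambda$. By Lemma 2(a) and Markov's inequality, $\|\Pi b\|\le\lambda/50$ with probability at least $3/4$.

Suppose that this holds and that Solve raises no alarm. Its first sweep acts on $b$ itself. By Lemma 2(b), the component of $b$ on the eigenvalues of $H$ in $[-3\lambda,-\lambda)$ has norm at least $0.96\lambda$. On that subspace, $H+3\lambda I$ has norm at most $2\lambda$. So (11) gives

$$2\|v\|\ge0.96-(\|v\|+r)/50,$$

and $\|v\|\ge0.47$. Using (11) again,

$$\|\Pi(H+3\lambda I)v\|\le\lambda(1+\|v\|+r)/50\le\lambda\|v\|/10.$$

On the range of $\Pi$ we have $H+3\lambda I\succeq2\lambda I$, and on its complement $H+\lambda I\preceq0$. Therefore

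$$\langle v,(H+\lambda I)v\rangle\le\frac{\|\Pi(H+3\lambda I)v\|^2}{2\lambda}\le\frac{\lambda\|v\|^2}{200}.$$

Thus $\langle e,He\rangle\le-0.99$, and the direction is accepted.

Each pass therefore ends the loop or doubles $\lambda$ with conditional probability at least $3/4$. The expected total number of passes is $O(S\ln(2L))$. By Markov's inequality, $\tilde O(S)$ passes suffice with probability $0.9$. Lemmas 1 and 3 give total time $\tilde O(S\mathcal T)$, with success probability at least $0.8$.

### 4) Problem (C)

Here $H\succeq0$ and $\lambda'\ge K^2/W\ge1$, so no alarm occurs. Let $v_\lambda=-(H+\lambda I)^{-1}g$. By (11), $\|v-v_\lambda\|\le(\|v\|+r)/50$.

A rejected $\lambda$ thus has $\|v_\lambda\|>0.96r$, so the search ends once $\lambda\ge2\|g\|/r$. Also $\|v_{2\lambda}\|\ge\|v_\lambda\|/2$. The accepted pair therefore satisfies

$$\|\nabla F(w+v)+\lambda v\|\le\frac{\lambda r}{25}+\frac r{100}+\frac{r^2}2\le\frac{\lambda r}{10},\qquad\gamma<1\Rightarrow\|v\|\ge\frac r3.\tag{12}$$

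Write $F^*=F(w^*)$ and $\bar g=\nabla F(w+v)$, and define

$$\mathcal E=W(F(x)-F^*)+\tfrac12\|z-w^*\|^2.$$

Convexity gives

$$W'F(w+v)\le WF(x)+aF^*+W'\langle\bar g,v\rangle+a\langle\bar g,z-w^*\rangle,$$

$$W^+F(x^+)\le(1-\gamma)WF(x)+\gamma W'F(w+v).$$

Expand $\|z-\gamma a\hat g-w^*\|^2$ and take the expectation over $\hat g$. Using $\gamma^2a^2=\gamma W'/\lambda$ and $\gamma W'\lambda=(K+1)^2$, we obtain

$$\begin{aligned}\mathbb E\,\mathcal E^+-\mathcal E&\le\gamma W'\langle\bar g,v\rangle+\tfrac12\gamma^2a^2\big(\|\bar g\|^2+r^2/100\big)\\&\le\tfrac12(K+1)^2\big(\|\bar g/\lambda+v\|^2+r^2/100-\|v\|^2\big).\end{aligned}$$

Put $E=(K+1)^2r^2/100$. By (12), the right side is at most $E$ in a *full* step ($\gamma=1$), and at most $-E$ in a *damped* step ($\gamma<1$).

A full step multiplies $W$ by $1+1/K$, so there are at most $U$ full steps. Consequently,

$$\mathcal E+E\cdot\#\text{damped}+E\,(U-\#\text{full})$$

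is a nonnegative supermartingale. Its initial value is at most $1.01B^2$, so its final value is at most $10B^2$ with probability at least $0.89$.

On this event, if all estimates are accurate, the loop ends within $U+10B^2/E=\tilde O(S)$ iterations, and $F(x)-F^*\le10B^2/K^2\le S$.

After $n$ iterations, all iterates have norm at most $B+n$. Hence $\|g\|\le\mathrm{poly}(2+S\kappa)$, and each iteration uses $\tilde O(1)$ sweeps. The total time is $\tilde O(S\mathcal T)$, and the success probability is at least $0.79$. ∎

## Appendix B: Proof of Theorem 2

Auxiliary notation is local to this appendix. Let $2^J\le\kappa<2^{J+1}$, and define the *ruler sequence*

$$a_c=2^{-J}\gcd(c,2^J),\qquad c\ge0.$$

It has period $2^J$, and its sum over one period is $\omega=1+J/2$.

### 1) The Hard Function

**Lemma 4.** *For each problem there are an even integer $S'\le S$ with $S'=\Omega(S/\omega^2)$, a number $\gamma=O(\omega^{3/2})$, and a smooth, globally Lipschitz function $f$ on $\mathbb R^D$, where $D=S'2^J$ and $f(0)=0$, with the following properties.*

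1. *$\|\nabla^2f\|\le\kappa^2/2$ and $\|\nabla^3f\|\le1/2$.*
2. *If $x$ is supported on the first $c$ coordinates, where $1\le c<D$, then $\nabla f(x)$ is supported on the first $c+1$, and $|\partial_{c+1}f(x)|\le\gamma a_c^{-4}$.*
3. *For (C), $f$ is convex with a minimizer of norm at most $S^{3/2}$, and $f\ge\min f+2S$ on vectors supported on the first $D/2$ coordinates.*
4. *For (N), $f\ge-S$. For all sufficiently small $\eta\ge0$, we have $\|\nabla f(x)+\eta x\|\ge2$ whenever $x_D<1$.*

*Proof:* Put $m_c=\max\{a_{c-1},a_c\}$ and $\xi_c=x_c/\sqrt{m_c}$. The $m_c$ sum to at most $2\omega$ over a period. Define

$$\psi_c(u)=a_c^{-6}\Big(\sqrt{1+a_c^5u^2}-1\Big).$$

This function is even and convex, and

$$\psi_c(u)\le\frac{u^2}{2a_c},\qquad|\psi_c'|\le a_c^{-7/2},\qquad\psi_c'(u)\ge\frac u{\sqrt2\,a_c}\quad(0\le u\le1).\tag{13}$$

The first three derivatives of $\sqrt{1+u^2}$ are bounded by 1. Hence, as a function of $x$, the link $\psi_c(\xi_c-\xi_{c+1})$ has partial derivatives bounded by $a_c^{-4}$, second derivative bounded by $2a_c^{-2}\le2\kappa^2$, and third derivative bounded by $2^{3/2}$.

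Links of equal parity use disjoint coordinates, so summing over $c$ at most doubles the last two bounds. In each case below we construct $f_0$ and take

$$f(x)=\theta R^2\big(f_0(x/R)-f_0(0)\big),\qquad R\ge1.$$

**Convex case.** With $\xi_{D+1}=0$ and $u_c=\xi_c-\xi_{c+1}$, let

$$f_0(x)=-\tfrac12\xi_1+\sum_{c=1}^D\psi_c(u_c)=\sum_{c=1}^D\big[\psi_c(u_c)-u_c/2\big].$$

By (13), the $c$-th bracket is minimized in $[0,a_c]$, and its minimum is at most $-a_c/8$. Put $V=S'\omega$. The minimizer of $f_0$ has squared norm at most $2V^3$. Every vector supported on the first $D/2$ coordinates has gap at least $V/16$.

Let $S'$ be the largest even integer not exceeding $S/(28\omega)$. Take $\theta=1/12$ and $R^2=384S/V=O(1)$. Properties 1–3 follow.

**Non-convex case.** Split the coordinates into $S'$ consecutive blocks of size $2^J$. Let $\alpha_i$ and $\beta_i$ be the first and last coordinates of block $i$. Both have $m_c=1$. Set $\beta_0=1$.

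Fix a smooth $\phi$ with $0\le\phi'\le2$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\Phi=\arctan+\pi/2$, and define

$$f_0(x)=\sum_{i=1}^{S'}\Big[\int_0^{-\alpha_i}\!\phi(s)\,ds-\phi(\beta_{i-1})\Phi(\alpha_i)\Big]+24\omega\sum_{c<D,\ 2^J\nmid c}\psi_c(\xi_c-\xi_{c+1}).$$

Then $f_0(0)-\inf f_0\le\pi S'$. Its second and third derivatives are bounded by $C_1\omega\kappa^2$ and $C_1\omega$, for an absolute constant $C_1\ge1$. Since $\phi(0)=\phi'(0)=0$, it has property 2 with $\gamma=24\omega$.

Suppose that $x_D<1$, and take the first block $i$ with $\beta_i<1$. Number its coordinates $1,\dots,2^J$. Let $g_c$ be the derivative of $f_0+\frac\eta2\|x\|^2$ with respect to $\xi_c$. Then

$$g_c=\tau_c-\tau_{c-1}+\eta m_c\xi_c-p\,\mathbf 1_{c=1}-q\,\mathbf 1_{c=2^J}.\tag{14}$$

Here $\tau_c=24\omega\psi_c'(\xi_c-\xi_{c+1})$ inside the block, $\tau_0=\tau_{2^J}=0$, $p=\phi(-\alpha_i)+\Phi'(\alpha_i)\le2$, and $0\le q\le2\pi$.

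Assume, for a contradiction, that $\sum_c|g_c|\le1/10$. Multiply (14) by $\operatorname{sign}\xi_c$ and sum. The terms in $\tau$ contribute

$$\sum_c\tau_c(\operatorname{sign}\xi_c-\operatorname{sign}\xi_{c+1})\ge0,$$

so $\eta\sum_cm_c|\xi_c|\le9$. Partial sums of (14) now give $|\tau_c|\le12$. By (13), $|\xi_c-\xi_{c+1}|\le a_c/\omega$.

Every $\xi_c$ in the block is therefore below 2, and so $p\ge1/5$. Summing (14) gives $\sum_cg_c\le4\eta\omega-1/5$. This is a contradiction when $\eta<1/(40\omega)$.

By the Cauchy–Schwarz inequality, $\|\nabla f_0(x)+\eta x\|\ge1/(10\sqrt{2\omega})$. Take $\theta=1/(2C_1\omega)$ and $\theta R=20\sqrt{2\omega}$. Let $S'$ be the largest even integer with $\pi\theta R^2S'\le S$. Since $\theta R^2=O(\omega^2)$, properties 1, 2 and 4 follow. ∎

### 2) Information Travels Slowly

For $1\le c<D$ and $0\le j\le J$, define

$$p_c=\min\Big\{1,\frac{2\gamma^2}{n_*a_c^8}\Big\},\qquad b_j=\frac{n_*2^{-8(J-j)}}{24\gamma^2},\qquad\vartheta=\min_i\max_j2^{-j}G_i(b_j).$$

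Then $p_c\le1/(12b_j)$ whenever $2^j$ divides $c$. Rounding $k$ down to a power of two in (3) and using (1) gives $2^J\vartheta=\Omega(\mathcal T/\omega^3)$. Put

$$u=\lceil\log_2(10MD^2)\rceil=O(\Lambda),\qquad T=\frac{D\vartheta}{8u}=\Omega\Big(\frac{S\mathcal T}{\Lambda^6}\Big).$$

The hypothesis on $S$ ensures that $S'\ge4u$. We show that no algorithm meets the deadline $T$.

Divide the time of device $i$ into *slots* $[nh_i,(n+1)h_i)$, for integers $n\ge0$. Give every slot independent coins $Z_c\sim\mathrm{Bernoulli}(p_c)$, $1\le c<D$.

A *path* of length $n$ is a sequence of devices and nonnegative times $(i_1,s_1),\dots,(i_n,s_n)$ such that:

- the slot containing $(i_c,s_c)$ has $Z_c=1$;
- $s_{c+1}\ge t_c+\ell(i_c,i_{c+1})$, where $t_c=s_c+h_{i_c}$.

The path *finishes* at time $t_n$. It *reaches* $(i,s)$ if $s\ge t_n+\ell(i_n,i)$. The empty path reaches every pair.

**Lemma 5.** *With probability at least $0.9$, no path of length $D/2$ finishes by time $T$.*

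*Proof:* For each device $i$, choose $j=j(i)$ with $G_i(b_j)\ge2^j\vartheta$, and put $v_i=2^{j-1}\vartheta$.

For integers $0\le n<D$, let $\mathcal S_{i,n}$ consist of the slots that meet $[nv_i,(n+2)v_i]$ and belong to a device $i'$ with $\ell(i,i')\le v_i$ and $h_{i'}\le v_i$. Each such device contributes at most $2v_i/h_{i'}+2\le6\lfloor v_i/h_{i'}\rfloor$ slots. Since $v_i<G_i(b_j)$, we have $|\mathcal S_{i,n}|<6b_j$.

Say that $\mathcal S_{i,n}$ *opens* $c$ if one of its slots has $Z_c=1$. Each multiple of $2^j$ is opened with probability at most $1/2$, independently of the others. Hence, except with probability $MD^22^{-u}\le0.1$, no $\mathcal S_{i,n}$ opens $u$ consecutive multiples of $2^{j(i)}$.

On this event, consider a path that finishes by $T$. Let $i=i_c$ and $j=j(i)$, and suppose that the path has an entry numbered $c+u2^j$. Then

$$t_{c+u2^j}-t_c>v_i.$$

Otherwise, the triangle inequality would place all entries $c+1,\dots,c+u2^j$ in $\mathcal S_{i,n}$, where $n=\lfloor t_c/v_i\rfloor<D$. These indices include $u$ consecutive multiples of $2^j$.

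Such a stretch therefore costs more than $\vartheta/(2u)$ per entry. Cut a path of length $D/2$ greedily into these stretches, starting from $c=1$. They cover at least $D/2-u2^J\ge D/4$ entries, so they take longer than $T$. ∎

### 3) The Instance and Its Oracle

Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $U_1,\dots,U_D$. Fix a smooth $\chi_0$ with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[4,\infty)$. For a large radius $\rho$, define

$$F(w)=\chi(w)f(U^\top w)+\frac\eta2\|w\|^2,\qquad\chi(w)=\chi_0(\|w\|^2/\rho^2),\qquad\eta=\rho^{-1/2}.$$

In this subsection, implicit constants may depend on $f$ but not on $d$, $U$ or $\rho$. We have $\|\nabla^n\chi\|=O(\rho^{-n})$ for $n\le3$, and $|f(U^\top w)|=O(\rho)$ on the support of $\chi$. So the terms of $\nabla^2F$ and $\nabla^3F$ in which $\chi$ is differentiated are $O(1/\rho)=o(\eta)$.

For large $\rho$, the function $F$ thus satisfies Assumption 1 with the parameters (2). In case (N), $F(0)-\inf F\le S$. In case (C), $F$ is convex. Its minimizer is that of $f(U^\top w)+\frac\eta2\|w\|^2$, which has norm at most $B$, and $\min F\le\min f+\eta B^2/2$.

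For $\|w\|\ge\rho$, both $F(w)$ and $\|\nabla F(w)\|$ tend to infinity with $\rho$, uniformly in $w$. For $\|w\|\le\rho$ and $x=U^\top w$, we have $F(w)\ge f(x)$ and $U^\top\nabla F(w)=\nabla f(x)+\eta x$. Fix $\rho$ large enough. For all sufficiently small $\zeta>0$, Lemma 4 then shows that

$$\text{every solution }w\text{ has }\|w\|\le\rho\text{ and }|\langle U_c,w\rangle|>\zeta\text{ for some }c>D/2.\tag{15}$$

We next define the oracle. For a query $w$, let $c$ be the largest index with $|\langle U_c,w\rangle|>\zeta$, or $c=1$ if there is none. Let $x'$ be $U^\top w$ with the coordinates after $c$ set to zero. Put

$$g_1=\chi(w)U\nabla f(x')+f(x')\nabla\chi(w)+\eta w,\qquad g_0=g_1-\chi(w)\,\partial_{c+1}f(x')\,U_{c+1}.$$

The oracle returns

$$g_0+\frac{Z_c}{p_c}(g_1-g_0)+\frac{Z_0}{\zeta}\big(\nabla F(w)-g_1\big),$$

where $Z_0\sim\mathrm{Bernoulli}(\zeta)$ is independent. If $c=D$, take $g_0=g_1$ and omit the middle term.

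This estimate is unbiased. Since $\|\nabla F(w)-g_1\|=O(\zeta)$, its variance is at most $n_*/2+O(\zeta)\le n_*$ for small $\zeta$.

A device starts at most one query in each slot, so we may let each query use the coins of its starting slot. Only finitely many slots start by time $T$. Choose $\zeta$ so small that all of them have $Z_0=0$ with probability at least $0.9$.

### 4) Every Algorithm Follows a Path

Fix the coins and the algorithm's randomness. Let $e(i,s)$ be one plus the greatest length of a path reaching $(i,s)$. This number does not depend on $U$.

Consider a *modified run*, in which $Z_0=0$ and a query started at $(i,s)$ computes its index $c$ using only the first $e(i,s)$ columns. We claim that, for each $n$, the queries started in the region $\{e\le n\}$, including their times, are functions of $U_1,\dots,U_n$.

To see this, suppose that the answer to a query at $(i',s')$ is available at a pair $(i,s)$ in the region. By the triangle inequality, $e(i',s')\le n$. By property 2, the answer involves a later column only if $c=e(i',s')=n$ and $Z_n=1$. In that case, $(i',s')$ extends a path of length $n-1$ to a path of length $n$ reaching $(i,s)$. This contradicts $e(i,s)\le n$. The claim follows by induction on time.

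By the same argument, on the event of Lemma 5 the modified output is a function of $U_1,\dots,U_{D/2}$.

Given $U_1,\dots,U_n$, the column $U_{n+1}$ is uniform on the unit sphere of their orthogonal complement. If $w$ is determined by the first $n$ columns, then

$$\Pr\big(\|w\|\le2\rho,\ |\langle U_{n+1},w\rangle|>\zeta\big)\le\frac{4\rho^2}{\zeta^2(d-n)}.$$

Apply this, for every slot and every $n<D$, to the query started in that slot within $\{e\le n\}$, if there is one. Apply it also to the output, for $D/2\le n<D$. For large $d$, these events have total probability at most $0.1$.

Suppose that none of them occurs and that all $Z_0$ vanish. Then the true and modified runs coincide: queries with $\|w\|\le2\rho$ receive the same index $c$, and all other queries receive the answer $\eta w$. By Lemma 5 and (15), the algorithm fails with probability at least $0.7$.

Some fixed $U$ therefore makes it fail with probability at least $0.7$. Hence $T^*\ge T$. ∎

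## References

[1] S. M. Azimi-Abarghouyi and C. Fischione, "A generalized hierarchical federated learning framework with theoretical guarantees," arXiv:2505.08145.

[2] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Hierarchical federated learning with quantization: Convergence analysis and system design," *IEEE Trans. Wireless Commun.*, 2023.

[3] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," arXiv:2010.12998.

[4] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," *NeurIPS*, 2024.

[5] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[6] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

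[7] H. Yuan and T. Ma, "Federated accelerated stochastic gradient descent," *NeurIPS*, 2020.

[8] B. Bullins, K. K. Patel, O. Shamir, N. Srebro, and B. Woodworth, "A stochastic Newton algorithm for distributed convex optimization," arXiv:2110.02954.

[9] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," *ICML*, 2017.

[10] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438.

[11] H. Zhang et al., "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245.

[12] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," *COLT*, 2019.

[13] Y. Arjevani et al., "Second-order information in non-convex stochastic optimization: Power and limitations," *COLT*, 2020.

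[14] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[15] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[16] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," *NeurIPS*, 2022.

[17] A. Agafonov et al., "Matching the lower bounds: Stochastic contracting cubic Newton and its optimal acceleration," arXiv:2610.11693.

[18] C. Lubich, "Discretized fractional calculus," *SIAM J. Math. Anal.*, 1986.

[19] B. Jin, B. Li, and Z. Zhou, "Discrete maximal regularity of time-stepping schemes for fractional evolution equations," *Numer. Math.*, 2018.

[20] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[21] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

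[22] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[23] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.
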